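# Spontaneous Symmetry Breaking in Entropic Metric Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When two copies of a symmetric shape are matched by the entropic Gromov-Wasserstein (GW) iteration, the uniform initial guess cannot distinguish the symmetric maps, and noise is left to choose among them. We determine the finite symmetry groups for which this choice is reliably an isometry, in the limit of small regularization. Our domains are finite metric measure spaces and closed Riemannian manifolds on which a finite group $G$ acts freely almost everywhere. We run the full-step iteration with regularizer $\alpha\to0$, perturbing the uniform guess by noise of size $\alpha^\beta$, where $\beta$ is large and not an integer. If $G$ is abelian or $Q_8\times(\mathbb Z/2)^j$, then on a generic $G$-symmetric domain almost every perturbation leads to an isometry, however many spurious local minima exist. This covers generic surfaces with bilateral symmetry. For every other finite group, there are open sets of finite domains and of surfaces whose generic members trap the iteration, with positive probability, away from all isometries.

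**Keywords:** Gromov-Wasserstein, matching, symmetry, entropy

## 1 Introduction

Many of the shapes we wish to put in correspondence are symmetric. Their matching problems have several correct answers, and any convex relaxation also accepts the average of those answers. One attraction of a nonconvex objective is that it can reject the average and commit to a single map.

Solomon et al. [2016] made this case for the entropically regularized Gromov-Wasserstein (GW) objective, which they minimize by repeated Sinkhorn projection. In their experiments, lowering the regularizer breaks the symmetry of an octopus, and random initial guesses on a symmetric triangle lead to one of its two natural maps. They suggest that the method works because its local optima are all meaningful correspondences.

That explanation cannot hold in general, since a domain with $N$ points can have $N!$ local minima (§5.1). Nor is it evident that distant parts of a shape should break the symmetry consistently. Noise might send the left arm to the left arm and the left leg to the right leg.

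In this paper, we follow the iteration as it leaves the superposition of all symmetric maps. We show that it runs a power method on the noise and then solves an assignment problem separately on each orbit of the symmetry group $G$. Whether these assignments must assemble into an isometry is decided by algebra. On generic domains, they must exactly when the group algebra $\mathbb R[G]$ is a product of division algebras.

**Contributions.** Our results concern isometric domains and the limit $\alpha\to0$, with the noise model of §3.1. We provide:

- a description of symmetry breaking as a power method followed by assignment (Proposition 1);
- a proof that an isometry is recovered on generic domains when $G$ is abelian or $Q_8\times(\mathbb Z/2)^j$ (Theorem 1 and Proposition 2);
- a converse for every other finite group, both for finite domains and for smooth surfaces (Theorem 2); and
- a different perturbation that succeeds on generic manifolds with any finite symmetry group (Proposition 3).

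## 2 Related Work

**Entropic GW solvers.** The GW distance [Mémoli 2011] is NP-hard to compute [Breitung et al. 2026]. The iteration of Solomon et al. [2016] and Peyré et al. [2016] is closely related to softassign [Gold and Rangarajan 1996]. Rioux et al. [2024] analyze squared Euclidean costs, obtaining global guarantees when regularization makes the problem convex. Houry et al. [2026] prove descent for costs of negative type and explore numerically how local minima reflect symmetries. Marks et al. [2026] prove stationarity rates for modified iterations with arbitrary costs. At small regularization, these results do not say which critical point is reached. We know of no earlier recovery theorem for this iteration on symmetric domains.

**Relaxations and symmetry.** Aflalo et al. [2015] prove exactness of the doubly stochastic relaxation for a class of asymmetric graphs. The closest precedent for our work is Dym [2018]. He shows that the symmetry group determines whether the solutions of that relaxation are generically just the averages of isomorphisms. He proves that they are for reflective groups with a full orbit, and extracts an isomorphism in that case. We study a nonconvex iteration instead, include manifolds, and obtain a criterion covering all finite groups.

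**Small random initialization.** Linearization about a symmetric state is classical in mean-field annealing [Peterson and Söderberg 1989]. Stöger and Soltanolkotabi [2021] show that gradient descent from a small random start imitates a spectral method in low-rank matrix recovery. Proposition 1 is a result in the same spirit. Its operator is related to spectral matching [Leordeanu and Hebert 2005], and our analysis uses Perron-Frobenius ideas for positive maps [Evans and Høegh-Krohn 1978].

**Color refinement.** Without noise, the iteration performs a weighted form of color refinement. Refinement distinguishes the vertices of almost all graphs [Babai et al. 1980] and has been connected to GW distances by Chen et al. [2022]. The perturbation in §5.3 adapts the individualization step of graph isomorphism solvers [McKay and Piperno 2014].

## 3 Matching a Symmetric Domain

### 3.1 Entropic Gromov-Wasserstein Matching

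A *domain* $(M,d,\mu)$ is either a finite metric space with positive probability weights, or a closed connected Riemannian manifold of dimension $n\ge2$ with geodesic distance and a smooth positive probability density. We match two copies of one domain. The algorithm is unaffected by relabeling points, so we call both copies $M$. Isometries are always required to preserve $\mu$.

The *distortion* of a coupling $\gamma$ of $\mu$ with itself is
$$Q(\gamma):=\iint\big(d(p,p')-d(q,q')\big)^2\,d\gamma(p,q)\,d\gamma(p',q').$$
It vanishes exactly on graphs of isometries. For a signed measure $\gamma$ and a bounded function $f$, define
$$\mathcal D\gamma(p,q):=\int d(p,p')\,d(q,q')\,d\gamma(p',q'),$$
$$\mathrm{Sink}_\alpha(f):=\arg\max_{\gamma\text{ coupling}}\Big[\int f\,d\gamma-\alpha\,\mathrm{KL}(\gamma\,|\,\mu\otimes\mu)\Big].$$
Algorithm 1 of Solomon et al. [2016], with its step parameter equal to one, is
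$$\gamma_{t+1}=\mathrm{Sink}_\alpha(\mathcal D\gamma_t).\tag{1}$$

Write $\bar\gamma_t$ for the iterates from the uniform guess $\mu\otimes\mu$. We study the perturbed guess
$$\gamma_0=(1+\alpha^\beta W)\,\mu\otimes\mu,\qquad W\in L^2(\mu\otimes\mu).\tag{2}$$
Only $\mathcal D\gamma_0$ is used, so $\gamma_0$ need not be a coupling. In the perturbed run, we also allow an arbitrary error in each $\mathcal D\gamma_t$, provided its supremum norm is $o(\alpha^\beta)$ uniformly in $t$. This covers discretizations into cells, weighted by $\mu$, whose distances have that accuracy. They need not be symmetric.

We say that the iteration *recovers* an isometry $g$ if
$$\lim_{\alpha\to0}\ \limsup_{t\to\infty}\int d(gp,q)^2\,d\gamma_t(p,q)=0.$$

### 3.2 Superposition

A *$G$-domain* is a domain on which a finite group $G$ acts by isometries, freely outside a null set. On a manifold, every faithful isometric action qualifies.

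Write $d_p=d(p,\cdot)$, and let $P_0$ be the projection of $L^2(\mu)$ onto constants. Inductively, define the *color*
$$\mathsf c_{t+1}(p):=P_td_p\in L^2(\mu),$$
and let $P_{t+1}$ be conditional expectation given $\mathsf c_{t+1}$. The first color is the mean distance $e(p)=\int d_p\,d\mu$. By induction, the colors are invariant under all isometries and the projections $P_t$ increase. Our basic assumption is:

**(A1)** For some $s\ge1$, $P_s$ is averaging over $G$-orbits.

Let $\pi_t$ be the coupling with $\int\varphi(p)\varphi'(q)\,d\pi_t=\langle P_t\varphi,\varphi'\rangle$. We show in Appendix A that $\bar\gamma_t\to\pi_t$ as $\alpha\to0$. For $t\ge s$, this limit is the average of the graphs of all elements of $G$.

### 3.3 Amplification of Noise

At stage $t$, write $f^\circ=\big((I-P_t)\otimes(I-P_t)\big)f$ for the double centering of a continuous function, using regular conditional probabilities. Define
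$$f_1=\mathcal D(W\,\mu\otimes\mu),\qquad f_{t+1}=\mathcal D(f_t^\circ\,\pi_t).\tag{3}$$

For $t\ge s$ this recursion has a matrix form. Choose a measurable set $\Omega$ of orbit representatives, with probability measure $\nu=|G|\,\mu|_\Omega$, and put
$$D(\omega,\omega'):=\frac1{|G|}\big(d(g\omega,g'\omega')\big)_{g,g'\in G},\qquad F_t(\omega):=\big(f_t^\circ(g\omega,g'\omega)\big)_{g,g'\in G}.$$
Then $F_{t+1}=\mathcal TF_t$, where
$$\mathcal TF(\omega):=\int D(\omega,\omega')\,F(\omega')\,D(\omega,\omega')^\top\,d\nu(\omega').\tag{4}$$
This is a compact self-adjoint operator on square-integrable fields of matrices with zero row and column sums.

**Proposition 1.** *Assume (A1). Let $\beta>s$ be a non-integer and $m=\lceil\beta\rceil$. As $\alpha\to0$, every weak limit point of $\gamma_m$ matches each orbit with itself. On almost every orbit $G\omega$, it is given by a doubly stochastic matrix $X$ maximizing*
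$$\big\langle(\mathcal T^{m-s}F_s)(\omega),\,X\big\rangle .$$

The proof is in Appendix A. Each iteration magnifies the noise by $1/\alpha$, and a non-integer $\beta$ makes its effect pass from negligible to decisive in one step.

## 4 Convergence

Let $\Lambda_g$ be the permutation matrix with ones in positions $(h,gh)$. The matrices $\Lambda_g$ span an algebra $\mathfrak A\cong\mathbb R[G]$. Its commutant $\mathfrak B$ is also isomorphic to $\mathbb R[G]$, contains every $D(\omega,\omega')$, and has commutant $\mathfrak A$.

Decompose $\mathbb R^G=\bigoplus_\rho V_\rho$ into isotypic components, indexed by the real irreducible representations. Write $\mathfrak A_\rho$, $\mathfrak B_\rho$ and $D_\rho$ for restrictions to $V_\rho$. Each $\mathfrak A_\rho$ is a matrix algebra $M_k(\mathbb K)$ over $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$.

Call $G$ *reduced* if $k=1$ for every $\rho$. It is classical (compare [Sehgal 1975]) that
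$$G\text{ is reduced}\iff G\text{ is abelian or }G\cong Q_8\times(\mathbb Z/2)^j.$$
Indeed, idempotents in a product of division algebras are central, so every subgroup of a reduced group is normal. A nonabelian group with this property is $Q_8\times(\mathbb Z/2)^j\times A$, with $A$ abelian of odd order [Hall 1959, §12.5]. A nontrivial $A$ would give a component $\mathbb H\otimes\mathbb C=M_2(\mathbb C)$. The converse follows from $\mathbb R[Q_8]=\mathbb R^4\times\mathbb H$.

For reduced $G$, every element of $\mathfrak B_\rho$ is a scalar times an orthogonal map. Let $|D_\rho|$ denote the operator norm. We use two further assumptions, for all nontrivial $\rho$.

**(A2)** $D_\rho(\omega,\omega')\ne0$ almost everywhere. Moreover, with positive probability over independent $\omega_0,\dots,\omega_3$, the squares of the two products
$$D_\rho(\omega_0,\omega_1)\,D_\rho(\omega_1,\omega_i)\,D_\rho(\omega_i,\omega_0),\qquad i=2,3,$$
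generate the real algebra $\mathfrak B_\rho$.

**(A3)** The largest eigenvalues $\lambda_\rho$ of the kernels $|D_\rho(\omega,\omega')|^2$ on $L^2(\nu)$ are distinct.

**Theorem 1.** *Let $G$ be reduced, and let $M$ be a $G$-domain satisfying (A1)–(A3). For every $W$ outside a finite union of closed hyperplanes of $L^2(\mu\otimes\mu)$, there is $g(W)\in G$ such that the iteration (1)–(2) recovers $g(W)$ for all sufficiently large non-integer $\beta$.*

To speak of generic domains, we consider two kinds of families. In the first, we fix a finite free $G$-set with at least four orbits and invariant weights, and vary the invariant distances. In the second, we fix a faithful smooth action on a manifold, and vary the invariant metric and density in the $C^\infty$ topology. *Generic* means belonging to a countable intersection of open dense sets.

**Proposition 2.** *In either family, a generic $G$-domain satisfies (A1) and has isometry group exactly $G$. If $G$ is reduced, it also satisfies (A2) and (A3). For $G=\mathbb Z/2$, the same holds for a generic invariant Riemannian metric equipped with its normalized volume.*

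**Theorem 2.** *Let $G$ be a finite group that is not reduced. There are a nonempty open set of finite $G$-domains, and a nonempty open set of $G$-symmetric surfaces, whose generic members have the following property. There are $c>0$ and a nonempty open cone of perturbations $W$ such that, for each $W$ in the cone, all sufficiently large non-integer $\beta$, and all sufficiently small $\alpha$,*
$$Q(\gamma_t)\ge c\qquad\text{for every }t\ge\lceil\beta\rceil .$$

A Gaussian $W$ with full support avoids any given hyperplane almost surely and lies in any nonempty open cone with positive probability. Hence, in this regime, **noise almost surely selects an isometry on generic $G$-domains if and only if $G$ is abelian or $Q_8\times(\mathbb Z/2)^j$.**

The proofs are in Appendices B–E, and the reason for the dichotomy is as follows. For reduced $G$, the dominant eigenvectors of $\mathcal T$ have the form $\psi(\omega)a$, with $\psi>0$ scalar and $a\in\mathfrak A$. Every orbit therefore ranks the group elements in the same order. Otherwise, $\psi$ is replaced by a positive semidefinite matrix, and the best assignment need not be a group element.

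## 5 Applications and Extensions

### 5.1 Bilateral Symmetry

For a manifold with $G=\mathbb Z/2$, assumptions (A2) and (A3) are automatic (Appendix E). Thus (A1) alone excludes maps that flip only part of the shape.

This conclusion does not come from a benign landscape. Take $N$ equally weighted points at mutual distance one. For the graph $\gamma$ of any permutation $\sigma$,
$$\mathcal D\gamma(p,q)=\big(N-2+\mathbb 1[q=\sigma p]\big)/N.\tag{5}$$
So $\sigma$ uniquely optimizes its own linearization and is a strict local minimum of $Q$. This persists under small changes of the distances, and small regularization leaves a local minimum nearby. For even $N\ge8$, a generic small change that respects a fixed-point-free involution leaves at least $N!$ local minima and just two isometries. By Theorem 1, the iteration finds one of those two.

### 5.2 Symmetry Detection

Suppose that $W$ is Gaussian with full support, and that its law is invariant when $G$ acts on its second argument. Then $g(W)$ is uniform on $G$, because the iteration commutes with this action. In the setting of Theorem 1, independent restarts therefore sample the symmetry group uniformly.

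### 5.3 Arbitrary Finite Groups

The obstruction in Theorem 2 disappears if the perturbation is concentrated on one matched pair.

**Proposition 3.** *Let $G$ be any finite group and $M$ a manifold $G$-domain satisfying (A1). Fix $t\ge s$, and suppose $(x_\alpha,y_\alpha)\to(x,gx)$, where $x$ has trivial stabilizer. Then iteration (1), restarted from $\bar\gamma_t+\sqrt\alpha\,\delta_{(x_\alpha,y_\alpha)}$, recovers $g$.*

The proof is at the end of Appendix C. No knowledge of $G$ is needed to find the pair: a sample from $\bar\gamma_t$ converges in law to $(x,gx)$, with $x\sim\mu$ and $g$ uniform.

## 6 Discussion and Conclusion

On symmetric domains, the success of entropic GW matching depends on the direction in which the iteration leaves the superposition. For reduced groups, positivity makes that direction consistent across the entire shape. For other groups, including the nonabelian dihedral groups, it can point toward a wrong map from which there is no escape.

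Our analysis is asymptotic. We fix $\beta$ before letting $\alpha\to0$, exclude integer $\beta$, assume exact Sinkhorn projections, and give no explicit thresholds. Asymmetry in the data must be smaller than the injected noise. It remains to understand symmetry breaking driven by sampling error, vanishing noise at fixed $\alpha$, and continuous symmetry groups.

## A Proof of Proposition 1

Call a function *additive* if it has the form $a(p)+b(q)$. We use two standard facts [Nutz 2021].

- The density of $\mathrm{Sink}_\alpha(f)$ is the exponential of $f/\alpha$ plus a bounded additive function.
- If $\alpha\to0$ and $f_\alpha\to f$ uniformly, with $f$ continuous, then weak limit points of $\mathrm{Sink}_\alpha(f_\alpha)$ maximize $\int f\,d\gamma$.

All limits in this appendix are as $\alpha\to0$.

**Lemma 1.** *For $t\ge1$, the density of $\bar\gamma_t$ depends only on $(\mathsf c_t(p),\mathsf c_t(q))$. For bounded measurable $\varphi,\varphi'$,*
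$$\int|P_t\varphi(p)-P_t\varphi(q)|^2\,d\bar\gamma_t\to0,\qquad \int\varphi\otimes\varphi'\,d\bar\gamma_t\to\langle P_t\varphi,\varphi'\rangle .$$

*Proof.* We induct, starting from $\bar\gamma_0=\pi_0$. In $\mathcal D\bar\gamma_{t-1}(p,q)$, we may replace $d_p$ and $d_q$ by their images under $P_{t-1}$. Hence this function, and the resulting Sinkhorn density, depend only on the colors $\mathsf c_t$.

By equicontinuity, $\mathcal D\bar\gamma_{t-1}$ converges uniformly to $\langle\mathsf c_t(p),\mathsf c_t(q)\rangle$. Up to an additive function, this is $-\frac12\|\mathsf c_t(p)-\mathsf c_t(q)\|^2$. Limit points of $\bar\gamma_t$ therefore match only equal colors.

This gives the first limit for continuous functions of color. It extends to measurable ones by approximation in $L^2(\mu)$, since the marginals are fixed. The second limit follows from $\int\varphi\otimes\varphi'\,d\bar\gamma_t=\int P_t\varphi\otimes P_t\varphi'\,d\bar\gamma_t$. ∎

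In the next two lemmas, $f$ is continuous, $o(1)$ is uniform, and
$$\gamma=\mathrm{Sink}_\alpha\big(\mathcal D\bar\gamma_{t-1}+\alpha\tau(f+o(1))\big).$$

**Lemma 2.** *If $\tau\to0$, then $\mathcal D\gamma=\mathcal D\bar\gamma_t+\tau\big(\mathcal D(f^\circ\pi_t)+o(1)\big)$.*

*Proof.* For $f=\varphi\otimes\varphi'$,
$$f-f^\circ=\varphi(p)\,P_t\varphi'(q)+P_t\varphi(p)\,(\varphi'-P_t\varphi')(q).$$
Replacing $P_t\varphi'(q)$ by $P_t\varphi'(p)$ in the first term, and $P_t\varphi(p)$ by $P_t\varphi(q)$ in the second, makes this additive. By Lemma 1, the error tends to zero in $L^2(\bar\gamma_t)$.

Approximate a general $f$ uniformly by sums of products. For any $\eta>0$, we obtain
$$f+o(1)=f^\circ+\text{additive}+r,$$
with $r$ uniformly bounded and $\limsup\|r\|_{L^2(\bar\gamma_t)}\le\eta$.

Since the density of $\bar\gamma_t$ depends only on colors, $\tilde\gamma=(1+\tau f^\circ)\bar\gamma_t$ is a coupling. Additive functions integrate to zero against $\gamma-\tilde\gamma$, so
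$$\mathcal J:=\int\log\frac{d\gamma}{d\tilde\gamma}\,d(\gamma-\tilde\gamma)=\int\big(\tau r+O(\tau^2)\big)\,d(\gamma-\tilde\gamma).$$
The inequality $(a-b)\log(a/b)\ge(a-b)^2/(a+b)$ and Cauchy-Schwarz give
$$\Big|\int\phi\,d(\gamma-\tilde\gamma)\Big|\le\mathcal J^{1/2}\|\phi\|_{L^2(\gamma+\tilde\gamma)}$$
for every bounded $\phi$. Consequently,
$$\|\gamma-\tilde\gamma\|_{\rm TV}\le\sqrt{2\mathcal J}\le\sqrt2\,\tau\|r\|_{L^2(\gamma+\tilde\gamma)}+O(\tau^2).$$
This first shows that $\|\gamma-\bar\gamma_t\|_{\rm TV}\to0$, and then that $\limsup\|\gamma-\tilde\gamma\|_{\rm TV}/\tau\le2\eta$. Since $\eta$ is arbitrary, $\gamma=\tilde\gamma+o(\tau)$.

Finally, $\mathcal D(f^\circ\bar\gamma_t)\to\mathcal D(f^\circ\pi_t)$. For products $f$, this holds pointwise by Lemma 1 and uniformly by equicontinuity. The general case follows by uniform approximation. ∎

**Lemma 3.** *Suppose $t\ge s$, $\tau\to\infty$ and $\alpha\tau\to0$. Then every limit point of $\gamma$ matches each orbit with itself and maximizes $\int f$ among couplings that do so.*

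*Proof.* As in Lemma 1, limit points match only equal colors. By (A1), they match each orbit with itself.

The coupling $\gamma$ maximizes
$$\tau\int(f+o(1))\,d\gamma-\mathrm{KL}(\gamma\,|\,\bar\gamma_t).$$
Take any measurable field $\sigma_\omega$ of permutations of $G$. Writing $p=g\omega$ and $q=g'\omega'$, multiply $\bar\gamma_t$ by $|G|\,\mathbb 1[g'=\sigma_\omega g]$. The result is a coupling whose divergence from $\bar\gamma_t$ is $\log|G|$.

By Lemma 1, $d(\omega,\omega')\to0$ in probability, so these competitors converge to the coupling defined by $\sigma$. Divide by $\tau$ and pass to the limit. By Birkhoff's theorem, fields of permutations attain the maximum in the statement. ∎

Apply Lemma 2 with $\tau=\alpha^{\beta-t}$ for $t=1,\dots,m-1$. Inductively,
$$\mathcal D\gamma_t=\mathcal D\bar\gamma_t+\alpha^{\beta-t}(f_{t+1}+o(1)),$$
and the permitted errors are absorbed in $o(1)$. At step $m$, Lemma 3 applies. Double centering does not change the solutions of an assignment problem, so Proposition 1 follows. ∎

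## B Stability of Isometries

Let $E(\gamma)=\frac12\int\|d_p-d_q\|_{L^2(\mu)}^2\,d\gamma$.

**Lemma 4.** *Assume (A1). Then $E(\gamma)$ is comparable to $\int d(p,q)^2d\gamma$. There are $r_0>0$ and $\kappa<1$ such that, if $E(\gamma)\le r_0$ and $\gamma'$ maximizes $\int\mathcal D\gamma\,d\gamma'$, then $E(\gamma')\le\kappa E(\gamma)$.*

*Proof.* If $\gamma$ is the identity coupling, the unique maximizer is the identity. For finite $M$, a uniquely optimal vertex of a linear program remains so under small changes of the objective. This proves the lemma with $\kappa=0$.

Now let $M$ be a manifold. Write $\ell=d(p,q)$, $u=\log_qp$, and $\mathbf n(q,q')=\nabla_qd(q,q')$. The function $d$ is smooth off the diagonal and the cut locus, and the cut locus of each point is null. Dominated convergence gives, uniformly,
$$\tfrac12\|d_p-d_q\|^2=\tfrac12A_q(u,u)+o(\ell^2),\qquad A_q(u,u):=\int\langle\mathbf n(q,w),u\rangle^2d\mu(w),\tag{6}$$
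where $A$ is continuous and positive definite. The left side is positive for $p\ne q$, which proves comparability.

*The linearized problem.* Let $\mathcal H$ be the space of $L^2$ vector fields that are weakly divergence-free for $\mu$, with norm $\|U\|^2=\int A(U,U)\,d\mu$. Define the compact symmetric form
$$B(U,U')=\iint\langle\mathbf n(q,q'),U(q)\rangle\,\langle\mathbf n(q',q),U'(q')\rangle\,d\mu\,d\mu .$$
Its norm $\theta$ on $\mathcal H$ is at most one, by Cauchy-Schwarz. If $\theta=1$, compactness provides $U\ne0$ and a sign with
$$\langle\mathbf n(q,q'),U(q)\rangle=\pm\langle\mathbf n(q',q),U(q')\rangle\quad\text{almost everywhere}.$$
Near any point, choose $n$ typical points $q'$ that give independent directions. The resulting linear system for $U(q)$ has smooth data, so $U$ is smooth.

With the plus sign, letting $q'\to q$ along geodesics gives $U=0$. With the minus sign, the tangential component of $U$ is constant along geodesics, so $U$ is a Killing field. Its flow preserves $\mu$, hence the colors, hence every $G$-orbit by (A1). Orbits are finite, so again $U=0$. Therefore $\theta<1$.

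*The remainder.* Put
$$a=d(p,q')-d(q,q'),\qquad b=d(q,p')-d(q,q'),$$
and write $d(p,p')-d(q,q')=a+b+z$. Then $|a|\le\ell$, $|b|\le\ell'$, and $|z|\le2\min(\ell,\ell')$. Thus
$$J:=\tfrac12\big[(a+b+z)^2-a^2-b^2\big]\quad\text{satisfies}\quad|J|\le7\ell\ell'.$$
Maximizing $\int\mathcal D\gamma\,d\gamma'$ is equivalent to minimizing $E(\gamma')+\iint J\,d\gamma\,d\gamma'$. On compact sets of pairs $(q,q')$ where $d$ is smooth,
$$J=\langle\mathbf n(q,q'),u\rangle\langle\mathbf n(q',q),u'\rangle+o(\ell\ell').\tag{7}$$

*Contraction.* Consider any sequence with $r^2=E(\gamma)\to0$ and $r>0$. Comparison with the identity gives $E(\gamma')\le CrE(\gamma')^{1/2}$, so $E(\gamma')=O(r^2)$. Along a subsequence, the fields $\mathbb E_\gamma[u\,|\,q]/r$ and $\mathbb E_{\gamma'}[u\,|\,q]/r$ converge weakly to $U$ and $U'$. We record three consequences.

1. Both limits belong to $\mathcal H$. This follows by Taylor expansion of $\int(\varphi(p)-\varphi(q))\,d\gamma=0$ for smooth $\varphi$, and likewise for $\gamma'$.
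2. We have $\frac12\|U\|^2\le1$ and $\frac12\|U'\|^2\le\liminf E(\gamma')/r^2$. Indeed, for each continuous field $V$, the left side of (6) is at least $rA(V,u)-\frac12r^2A(V,V)-o(r^2)$. Integrate and optimize over $V$.
3. We have $r^{-2}\iint J\,d\gamma\,d\gamma'\to B(U,U')$, by (7) and compactness of $B$. The pairs to which (7) does not apply have arbitrarily small mass $\eta$, and they contribute $O(r^2\sqrt\eta)$ by Cauchy-Schwarz.

Compare $\gamma'$ with the time-$r$ flow of a smooth $V\in\mathcal H$. Such fields are dense in $\mathcal H$ by the Hodge decomposition, so
$$\limsup\frac{E(\gamma')}{r^2}+B(U,U')\le\min_{V\in\mathcal H}\Big[\tfrac12\|V\|^2+B(U,V)\Big].$$
By item 2, $U'$ is the minimizer and $E(\gamma')/r^2\to\frac12\|U'\|^2$. Minimality gives $\|U'\|\le\theta\|U\|$, so this limit is at most $\theta^2$. Any $\kappa\in(\theta^2,1)$ therefore works for small $r_0$. ∎

Couplings form a weakly compact set. By the second fact in Appendix A, for every $\eta>0$ and all small $\alpha$, the regularized iteration therefore satisfies
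$$E(\gamma_t)\le r_0\ \Longrightarrow\ E(\gamma_{t+1})\le\kappa E(\gamma_t)+\eta .$$
The same applies around any $g\in G$. We conclude:

**(S)** *There is $r_1>0$ such that, if $\limsup_{\alpha\to0}\int d(gp,q)^2d\gamma_m<r_1$ for some fixed $m\ge1$, then the iteration recovers $g$.*

## C Proofs of Theorem 1 and Proposition 3

The bounded linear map $W\mapsto F_s$ commutes with transposition and with the action of $G$ on either argument. We first check that it excites the relevant modes. The following lemma holds for every finite $G$.

**Lemma 5.** *Let $\Psi\ne0$ be an eigenvector of $\mathcal T$ with positive eigenvalue, whose values $\Psi(\omega)$ are positive semidefinite. Then $\langle\Psi,F_s\rangle>0$ for some $W$.*

*Proof.* Let $\mathcal K$ be the integral operator with kernel $d$. Take $W=w\otimes w$, where $w$ has zero orbit averages. Every $f_t$ then has zero orbit averages in both variables, so $f_t^\circ=f_t$.

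If $f_t$ is a positive semidefinite kernel with Mercer expansion $\sum_j\varphi_j\otimes\varphi_j$, then
$$f_{t+1}(p,q)=\sum_j\langle P_t(d_p\varphi_j),\,d_q\varphi_j\rangle .$$
Since $P_t\succeq P_0$, we get $f_{t+1}\succeq(\mathcal K\otimes\mathcal K)f_t$. By induction, $f_s\succeq\mathcal K^sw\otimes\mathcal K^sw$.

Define $R(\varphi)=\int\varphi_\omega^\top\Psi(\omega)\varphi_\omega\,d\nu$, where $\varphi_\omega=(\varphi(g\omega))_g$. This form is nonnegative, ignores orbit averages, and is continuous on $L^2$ because $\Psi$ is bounded. We have shown that $\langle\Psi,F_s\rangle\ge R(\mathcal K^sw)$.

Suppose the right side always vanishes. As $\mathcal K$ is self-adjoint, the closure of the range of $\mathcal K^s$ equals that of $\mathcal K$, and it contains every $d_p$. Hence $R(d_p)=0$ for all $p$. Up to a constant factor, these numbers are the diagonal entries of $\mathcal T\Psi$. So $\Psi=0$, a contradiction. ∎

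Now let $G$ be reduced. The operator $\mathcal T$ preserves each block $V_\rho\otimes V_{\rho'}$. By (A2), the kernel $|D_\rho|^2$ is positive almost everywhere. Its top eigenvalue $\lambda_\rho$ is therefore simple, with a bounded eigenfunction $\psi_\rho$ that is positive almost everywhere.

**Lemma 6.** *On block $(\rho,\rho')$, $\|\mathcal T\|\le\sqrt{\lambda_\rho\lambda_{\rho'}}$. On block $(\rho,\rho)$, the only eigenvalue of modulus $\lambda_\rho$ is $\lambda_\rho$, and its eigenspace is $\psi_\rho\mathfrak A_\rho$.*

*Proof.* For $F$ in block $(\rho,\rho')$,
$$|\langle F,\mathcal TF\rangle|\le\iint|D_\rho|\,|D_{\rho'}|\,\|F(\omega)\|\,\|F(\omega')\|\,d\nu\,d\nu\le\sqrt{\lambda_\rho\lambda_{\rho'}}\,\|F\|^2,$$
where the last step is Cauchy-Schwarz.

Let $\rho=\rho'$ and $\mathcal TF=\pm\lambda_\rho F$ with $F\ne0$. Equality holds throughout, so $\|F(\omega)\|$ is proportional to $\psi_\rho(\omega)$. Writing $\hat F(\omega)=F(\omega)/\|F(\omega)\|$ and $O=D_\rho/|D_\rho|$, we also get
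$$O(\omega,\omega')\,\hat F(\omega')\,O(\omega,\omega')^{-1}=\pm\hat F(\omega)\quad\text{almost everywhere}.$$
Going twice around a triangle shows that $\hat F(\omega_0)$ commutes with the squares in (A2). So $\hat F(\omega_0)\in\mathfrak A_\rho$ for a set of $\omega_0$ of positive measure. The displayed relation then makes $\hat F$ constant and the sign positive.

Conversely, elements of $\mathfrak A_\rho$ commute with $O$, so $\psi_\rho\mathfrak A_\rho$ consists of eigenvectors. ∎

**Choice of the isometry.** Write the component of $F_s$ in this eigenspace as $\psi_\rho a_\rho(W)$. The image of $a_\rho$ is an ideal of $\mathfrak A_\rho$ by equivariance, and it is nonzero by Lemma 5. Thus $a_\rho$ is onto. After excluding finitely many hyperplanes of $W$, each function
$$g\mapsto\langle a_\rho(W),\Lambda_g\rangle$$
takes different values on different cosets of $\ker\rho$.

Set $H_0=C_0=G$. While $H_{i-1}$ is nontrivial, let $\rho_i$ have the largest $\lambda_\rho$ among representations nontrivial on $H_{i-1}$, and put $H_i=H_{i-1}\cap\ker\rho_i$. Abbreviate the associated quantities by $\lambda_i,\psi_i,a_i$. Let $C_i$ be the set of maximizers of $\langle a_i,\Lambda_g\rangle$ over $g\in C_{i-1}$.

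Each $H_i$ is normal, $C_i$ is a coset of $H_i$, and $\lambda_1>\lambda_2>\cdots$. The process ends with a singleton $C_r=\{g_*\}$. We show that $g(W)=g_*$.

**Grouping the blocks.** Define the *level* of a nontrivial $\rho$ as the least $i$ for which $\rho$ is trivial on $H_i$. The level of a block is the smaller of the levels of its two representations.

Every representation of level at least $i$, other than $\rho_i$, has $\lambda_\rho<\lambda_i$. By Lemma 6, the sum of the level-$i$ blocks of $F_m=\mathcal T^{m-s}F_s$ is therefore
$$\lambda_i^{m-s}\big(\psi_ia_i+o(1)\big)\quad\text{in }L^2(\nu),\text{ as }m\to\infty.\tag{8}$$

**Solving the assignments.** For a doubly stochastic $X$, let $x_i$ be its total mass on positions $(h,gh)$ with $g\notin C_i$. Thus $x_0=0$, and $x_r=0$ only if $X=\Lambda_{g_*}$.

Let $\Pi_i$ be averaging over cosets of $H_i$. Apart from total mass $x_i$, each row and each column of $X$ lies in the same coset as that of $\Lambda_{g_*}$. Hence
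$$\|\Pi_i(\Lambda_{g_*}-X)\|+\|(\Lambda_{g_*}-X)\Pi_i\|\le Cx_i.$$
In particular, the level-$i$ part of $\Lambda_{g_*}-X$ has norm at most $Cx_i$.

The entry of $a_i$ in position $(h,gh)$ depends only on $g$. The definition of $C_i$ then gives, for some $c>0$,
$$\langle a_i,\Lambda_{g_*}-X\rangle\ge cx_i-Cx_{i-1}.$$

Fix $\eta>0$. For large $m$, outside a set of $\omega$ of measure $\eta$, all the $\psi_i$ are bounded below and all the remainders in (8) are as small as we wish. For these $\omega$, with constants independent of $m$,
$$\langle F_m(\omega),\Lambda_{g_*}-X\rangle\ge\sum_{i=1}^r\lambda_i^{m-s}\big(c'x_i-C'x_{i-1}\big)\ge\frac{c'}2\sum_{i=1}^r\lambda_i^{m-s}x_i .$$
The last inequality holds for large $m$ because the $\lambda_i$ strictly decrease.

So $\Lambda_{g_*}$ is the unique optimal assignment on these orbits. By Proposition 1,
$$\limsup_{\alpha\to0}\int d(g_*p,q)^2\,d\gamma_m\le\eta\,\mathrm{diam}(M)^2 .$$
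For small $\eta$, (S) completes the proof of Theorem 1. ∎

**Proof of Proposition 3.** The bisector $\{d_x=d_{x'}\}$ of two distinct points is null. At almost every point of it the two gradients would agree, and following the common geodesic would give $x=x'$. Hence, on almost every orbit, the numbers $d(x,h\omega)$, $h\in G$, are distinct.

Apply Lemma 3 with $\tau=\alpha^{-1/2}$ and $f=d_x\otimes d_{gx}$. Since $d(gx,gh\omega)=d(x,h\omega)$, the rearrangement inequality makes $\Lambda_g$ the unique optimal assignment. Now use (S). ∎

## D Proof of Theorem 2

Choose $\rho$ with $\mathfrak A_\rho\cong M_k(\mathbb K)$ and $k\ge2$. Then $\bar G=\rho(G)$ is a group of unitary matrices on $V=\mathbb K^k$ whose real span is $M_k(\mathbb K)$. Scalars act on the right, and $\langle x,y\rangle=\mathrm{Re}\,x^*y$. Given a unit vector $v$ and a real-linear map $a$, define
$$S_a(g,g')=\langle agv,g'v\rangle,\qquad g,g'\in\bar G.$$

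**Lemma 7.** *For some $v$ and some $a\in M_k(\mathbb K)$, the assignment maximizing $S_a$ is a unique permutation $\sigma$ of $\bar G$, and $\sigma$ is not a left translation.*

*Proof.* There is $h\in\bar G$ such that $A=h-I$ has rank at least two. To see this, note that the ranges of the matrices $h-I$ span $V$. If all have rank at most one, choose $h_1,h_2$ with different ranges. A vector fixed by $h_1h_2$ is then fixed by both, so $h_1h_2-I$ has rank two.

Let $\mathbb F$ be the center of $\mathbb K$. If $Av$ and $Bv$ are dependent for every $v$, then $B\in\mathbb FA$. Indeed, write $Bv=(Av)c(v)$ when $Av\ne0$. Adding two vectors with independent images shows that $c$ is constant, and rescaling $v$ shows that it is central.

Choose $v$ generically. Then $x=Av\ne0$, and $Bv$ is independent of $x$ for every difference $B=g-g'\notin\mathbb FA$. Choose $u$ generically subject to $u^*x=0$. Then $u^*A\ne0$, and the level sets of $g\mapsto u^*gv$ are exactly the *clusters*
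$$\bar G\cap(g+\mathbb FA)=\{g+cA:c\in Z\}.$$

Each $Z$ is a point, a pair, or the vertex set of a regular polygon. If $\mathbb F=\mathbb R$, this holds because a line meets a sphere at most twice. If $\mathbb F=\mathbb C$ and $|Z|\ge3$, the matrix $g^{-1}A$ is normal, and each nonzero eigenvalue $\xi$ satisfies $|1+c\xi|=1$ on $Z$. Three points determine a circle, so $g^{-1}A=\xi\Pi$ for a projection $\Pi$. The numbers $1+c\xi$, $c\in Z$, then form the finite group $\{\zeta:I+(\zeta-1)\Pi\in\bar G\}$.

Take $z=-1$ if $\mathbb F=\mathbb R$, and a generic unit $z$ near $-1$ otherwise. Put
$$a=(u+\delta x\bar z)(u+\delta x)^*.$$
At $\delta=0$, the optimal assignments are exactly those preserving every cluster. For small $\delta>0$, optimal assignments must therefore preserve clusters. Within a cluster, the score of an assignment $c\mapsto c'$ is a constant plus
$$\delta^2|x|^4\sum_c\mathrm{Re}(\bar c\,z\,c').$$
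Its unique maximizer swaps a pair and rotates a polygon nontrivially. This defines $\sigma$.

The cluster of $I$ contains $h$, so $\sigma(I)=I+cA$ with $c\ne0$. If $\sigma$ were a left translation, preservation of clusters would give $u^*Agv=0$ for all $g$. The vectors $gv$ span $V$, contradicting $u^*A\ne0$. ∎

**The domains.** Let $N=|\bar G|$, and give $\bar G$ uniform weights and the invariant metric
$$d_0(g,g')=\mathbb 1[g\ne g']+\kappa_0|gv-g'v|^2 .$$
By (5), we can fix $\kappa_0>0$ and $r\in(0,1/N)$ so small that the following holds. If a coupling $\gamma$ on $\bar G$ has mass at least $1-r$ on the graph of $\sigma$, then $\mathcal D\gamma(g,\sigma g)$ exceeds every other entry in its row by $1/(2N)$.

Consider $G$-domains admitting a measurable equivariant map $b:M\to\bar G$ with
$$\|d-d_0\circ(b\times b)\|_{L^4(\mu\otimes\mu)}<\eta.\tag{9}$$
This is an open condition, and it can be met for every $\eta>0$. For a finite example, use a tight cluster of four points for each $g\in G$. For a surface, use a small sphere for each $g\in G$. For each ordered pair $g\ne g'$, join the two spheres equivariantly by a tube of negligible area and of length close to $d_0(\rho(g),\rho(g'))$.

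We fix $\eta$ below. By Proposition 2, we may assume (A1) and that $G$ is the whole isometry group.

**The trap.** Let
$$\mathcal C=\big\{\gamma:\ \gamma\{b(q)=\sigma b(p)\}\ge1-r\big\}.$$
Because the marginals are fixed, the mass in this definition is weakly continuous in $\gamma$. So $\mathcal C$ is compact. It contains no isometry, since $\sigma$ is not a left translation. Hence $Q\ge c>0$ on $\mathcal C$.

By (9), replacing $d$ with $d_0\circ(b\times b)$ changes $\int\mathcal D\gamma\,d\gamma'$ by $O(\eta)$, for any two couplings. Suppose $\gamma_t\in\mathcal C$, and compare $\gamma_{t+1}$ with the coupling of density $N\,\mathbb 1[b(q)=\sigma b(p)]$. We obtain
$$\frac1{2N}\,\gamma_{t+1}\{b(q)\ne\sigma b(p)\}\le C\eta+\alpha\log N+o(1).$$
For small $\eta$ and $\alpha$, the iteration therefore never leaves $\mathcal C$.

**Entering the trap.** Choose $\Omega\subset b^{-1}(I)$. By (9), $\mathcal T$ is within $O(\eta)$ in norm of the operator $\mathcal T_0$ built from $d_0$.

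On centered vectors, the matrix $d_0$ acts as $-I-2\kappa_0S_I$. By irreducibility, the Gram matrix $S_I$ is a positive multiple of a projection. Hence $\mathcal T_0$ is positive semidefinite, and its top eigenspace consists of the constant fields $S_{a'}$, $a'\in\mathrm{End}_{\mathbb R}V$, pulled back to $G$. For small $\eta$, the eigenvalue of $\mathcal T$ of largest modulus is a unique $\lambda>0$. Unit vectors in its eigenspace $\mathcal E$ lie within $O(\eta)$ of the top eigenspace of $\mathcal T_0$.

The space $\mathcal E$ contains a nonzero positive semidefinite field. Indeed, its complexification contains a nonzero Hermitian field $F_+-F_-$, split into positive and negative parts. Since $\mathcal T$ preserves positive semidefiniteness, $F_++F_-$ has at least the same Rayleigh quotient. Take its real part and average over the diagonal action of $G$.

Let $\mathcal E'\subset\mathcal E$ be the space of projections of $F_s$ onto $\mathcal E$, as $W$ varies. By Lemma 5 and averaging, $\mathcal E'$ contains a unit vector that is symmetric and invariant under the diagonal action. A symmetric map commuting with $\bar G$ is scalar, so this vector is within $O(\eta)$ of a multiple of $S_I$.

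The action of $g\in\bar G$ on the second argument sends $S_I$ to $S_g$, and $a$ lies in the span of $\bar G$. Thus $\mathcal E'$ contains a field within distance less than $C\eta$ of $S_a$, where $C$ does not depend on the domain.

Consider the nonempty open cone of those $W$ whose projection has a positive multiple with this property. For such $W$, the fields $\lambda^{s-m}F_m$ converge to that projection. So for large $m$, a positive multiple of $F_m$ is within $2C\eta$ of $S_a$. By Proposition 1 and the uniqueness in Lemma 7, limit points of $\gamma_m$ put mass $O(\eta)$ off $\sigma$. Fix $\eta$ so that this is less than $r$. Then $\gamma_m\in\mathcal C$ for small $\alpha$, which proves Theorem 2. ∎

## E Proof of Proposition 2

**Finite domains.** Generically, different orbits have different mean distances, so (A1) holds with $s=1$. Also, for $\omega\ne\omega'$, the numbers $d(\omega,g\omega')$ are distinct. An isometry must then preserve the orbits and act on all of them by the same left translation.

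For nontrivial $\rho$, the blocks $D_\rho(\omega,\omega')$ are locally free parameters, subject only to symmetry of $d$. The trivial block can restore the zero diagonal. Hence (A2) excludes a proper algebraic set. Condition (A3) is open, and it is dense because each $D_\rho$ can be rescaled separately.

**Perturbing a manifold.** Multiply the metric by $e^{2\xi f}$, with $f$ invariant. For a pair off the cut locus, the derivative of the distance in $\xi$ is the integral of $f$ along the minimizing segment. For smooth $h:\mathbb R\to\mathbb R$, put
$$\Phi_h(p)=\int d(p,w)\,h(e(w))\,d\mu(w).$$
This is a function of $\mathsf c_2(p)$, and $\Phi_1=e$. It is Lipschitz in $p$. By dominated convergence, its derivatives in $\xi$ are jointly continuous in $p$ and the domain.

A *spike* at $p$ is the sum over $G$ of the translates of
$$\exp_p(rv)\mapsto\delta^{-1}\chi(r/\delta)\,\phi(v).$$
Here $\chi\in C_c^\infty(0,1)$ has integral one, and $\phi$ is a smooth function of the unit direction $v$. Integrals of a spike along minimizing segments are bounded uniformly in $\delta$. They eventually vanish on segments avoiding $Gp$.

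Since $n\ge2$, almost every segment from a given point avoids $Gp$, except possibly at its start. As $\delta\to0$, the derivative of $\Phi_h(q)$ therefore tends to zero for $q\notin Gp$. If $p$ has trivial stabilizer, the derivative of $\Phi_h(p)$ tends to
$$\int\phi(v(w))\,h(e(w))\,d\mu(w),\tag{10}$$
where $v(w)$ is the direction from $p$ to $w$. For $\phi=h=1$, the limit is positive at every $p$. Spikes tend to zero in $L^1$, so these limits are the same whether $\mu$ is held fixed or is the normalized volume.

**Maximizers of $e$.** Generically, they form one orbit. For $r>0$, the condition that they have diameter less than $r$ in $M/G$, measured in a fixed background metric, is open.

To prove density, use compactness to choose finitely many spikes such that, for small parameters $\xi$, the gradients $\nabla_\xi e(p)$ and $\nabla_\xi e(q)$ differ whenever the two orbits are at least $r/2$ apart. The Lipschitz function $\xi\mapsto\max e$ is differentiable almost everywhere. At such a parameter, all maximizers have the same gradient, and so they are within $r/2$ of one another.

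**Assumption (A1).** Suppose the maximizers form one orbit $O$. Call $p$ *regular* if it has trivial stabilizer and lies neither in $O$ nor in the cut locus of a point of $O$. Almost every point is regular.

For regular $p$, let $e^+(v)$ be the maximum of $e$ along the maximal minimizing segment from $p$ in direction $v$. This function is continuous. It equals $\max e$ for only finitely many directions, and for at least one. So it takes infinitely many values.

Choose $2n+1$ directions with $e^+(v_1)<\dots<e^+(v_{2n+1})$. Choose $h_i\ge0$ positive at $e^+(v_i)$ and, for $i>1$, zero on $(-\infty,e^+(v_{i-1})]$. The integrals of $h_i\circ e$ along these segments, weighted by the polar density of $\mu$, form a triangular matrix with positive diagonal. Concentrate $\phi$ near each $v_j$ in (10). For any $q\notin Gp$, we obtain $2n+1$ perturbations along which
$$\big(\Phi_{h_i}(p)-\Phi_{h_i}(q)\big)_{i=1}^{2n+1}\tag{11}$$
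has an invertible derivative.

This derivative stays nearly constant for nearby domains and for $(p,q)$ in a small closed neighborhood. Along each such $(2n+1)$-parameter family, the parameters at which (11) has a zero form a Lipschitz image of a subset of the $2n$-dimensional space of pairs. They are therefore null. So the domains with such a zero form a locally closed, nowhere dense set.

Countably many of these neighborhoods suffice. Thus, generically, $\mathsf c_2$ distinguishes every regular point from all points outside its orbit, which gives (A1) with $s=2$. Any isometry then maps every point into its own orbit. By Baire's theorem it agrees with some $g\in G$ on an open set, and hence everywhere.

**Assumption (A2).** For almost every choice of four orbits, the segments joining points of different orbits are off the cut locus and contain no third point of these orbits. Spikes then vary all $6|G|$ distances between the orbits independently. So the generation condition in (A2) holds on an open dense set. So does the condition that $|D_\rho|$ and $|D_{\rho'}|$ are different functions when $\rho\ne\rho'$.

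For $r>0$, the condition that $\{D_\rho=0\}$ has measure less than $r$ is open. To prove density, choose a compact set of such pairs of orbits with measure greater than $1-r$. Choose finitely many spikes along which $D_\rho$ has nonzero derivative throughout this set. By Fubini's theorem, for almost every small parameter, the zeros of $D_\rho$ in the compact set are null. This gives (A2) generically.

**Assumption (A3).** This condition is open. Fix a metric with the preceding properties and $\rho\ne\rho'$. Since the two kernels differ, their top eigenvalues differ for some measure carried by one or two orbits. By continuity, they differ for some smooth positive invariant density $\mu'$. Along the segment from any density $\mu$ to $\mu'$, both eigenvalues are simple and hence analytic. They therefore differ at densities arbitrarily close to $\mu$.

Finally, let $G=\{1,g\}$. Then (A3) is vacuous, $\mathfrak B_\rho=\mathbb R$, and $D_\rho(p,q)=\frac12\big(d(p,q)-d(p,gq)\big)$. This is nonzero almost everywhere because bisectors are null. So (A2) always holds, and the proof of (A1) applies to the volume measure. ∎
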